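# The Price of Strategic Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that shows a user only $k$ of an item's $n$ attributes can harm her in two ways: it shows little, and it chooses what to show. How much of the harm is due to the choosing? Working in the strategic representation model of Nair et al. (2022), we compare the user's best error against a strategic system with her best error against a neutral system, which shows attributes at random. Over all item distributions and tastes, the worst ratio of the two errors is exactly $\binom nk t(n,k)$, where $t(n,k)$ is the minimum density of a Turán system. The ratio is $n$ when one attribute is shown, $n/2$ when two are shown, and below $4$ when one is hidden. A larger display removes most of this price: for fixed $r$, if $r$ random attributes give error $\varepsilon$, then $k\ge r$ strategic attributes give worst-case error $\Theta(\varepsilon\min\{n,\ln(1/\varepsilon)\}^{r/k})$. When evidence is weak, a system that shows one attribute can square the user's advantage over guessing, whereas with two or more her advantage stays linear. Our upper bounds are black-box conversions, and they give a learning algorithm that does not assume realizability.

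## 1 Introduction

People often decide on the basis of excerpts chosen by an interested party. Nair, Ghalme, Talgam-Cohen and Rosenfeld (2022) model this as *strategic representation*. A user commits to a rule for accepting items. A system then displays a few true attributes of each item, selected to make her accept.

Consider a product with a thousand reviews, of which a store displays five. A shopper will sometimes buy the wrong product. Some of her mistakes would occur even if the five reviews were drawn by lottery, and others occur because the store picked them. The distinction matters to anyone who wants to help her. It is hard to verify that a store samples fairly, but easy to verify that it displays more reviews.

We therefore ask: *how much worse is a strategic representation than a random one, and how many additional attributes make up the difference?*

**Overview of our results.** We begin with displays of equal size (Sec. 3). The worst-case ratio between strategic and neutral error is exactly a normalized hypergraph Turán density (Thm. 3.2). In particular, determining it for three attributes out of four is equivalent to Turán's tetrahedron problem.

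We then compare $k$ strategic attributes with $r\le k$ random ones (Sec. 4). For fixed $r$, we determine the worst-case error up to a constant factor, uniformly in the other parameters (Thm. 4.1, Cor. 4.2). We also find the exchange rate with its leading constant: to come within a factor $\beta$ of $r$ random attributes, $(1+o(1))\,r\log_\beta n$ strategic attributes are necessary and sufficient. The proof yields a learning algorithm (Thm. 4.4).

Finally, we consider weak evidence, where random attributes give only a small advantage $\gamma$ over guessing (Sec. 5). With one displayed attribute, the advantage the user can guarantee is asymptotically $\gamma^2$ (Thm. 5.1). With two or more, she can make a strategic system reproduce a neutral one with a fixed probability, so her advantage is linear in $\gamma$ (Thm. 5.2).

### 1.1 Relation to Strategic Representation

We keep the game of Nair et al. and change the benchmark. They note that their problem differs from learning with missing values, because the user's rule affects which values go missing. Our results measure this difference.

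They show that zero error is attainable when the user's tastes have low induced complexity, and give a learning algorithm for that case. Our bounds hold for arbitrary tastes. They also construct an instance with diminishing returns in $k$, and conjecture that the effect is more general. The factor $n^{r/k}$ gives a distribution-free form of this effect, although it concerns the worst case and does not assert convexity on each instance.

### 1.2 Related Work

**Selective disclosure.** Strategic representation reverses the roles in strategic classification (Hardt et al., 2016). Krishnaswamy et al. (2021) study classifiers that face withheld features, and Wang (2026) studies selective reports to a verifier with a small inspection budget. Glazer and Rubinstein (2006) study listeners who commit to an acceptance rule. That a listener can gain by restricting admissible evidence goes back to Fishman and Hagerty (1990); see also Antić and Chakraborty (2024).

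The closest question to ours is that of Di Tillio et al. (2021), who compare selected and random samples of conditionally i.i.d. observations. Ali et al. (2026) compare strategic and random selection in an equilibrium model of proposals. We allow arbitrary dependence among attributes, and we know of no earlier tight comparison in this setting.

**Short certificates.** Limiting a prover's choice of witnesses by hashing is an idea of Goldwasser and Sipser (1986). The closest technical work is by Chaidos et al. (2024). Their prover reveals a few elements to show that it holds many that satisfy a predicate, and they obtain nearly optimal proof sizes. This corresponds to $r=1$ with a promised gap, and the doubly logarithmic dependence of size on completeness error already appears there. Our conversion handles predicates on $r$-sets, needs no gap, and can avoid additive error entirely. Thm. 5.2 uses isolation in the spirit of Valiant and Vazirani (1986).

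**Turán systems.** The classical lower bound is due to de Caen (1983), and Woo (2026) improves its constant. Upper bounds are given by Sidorenko (1997), Pikhurko (2025), Liu and Pikhurko (2026), and Gao et al. (2026). Pikhurko et al. (2025) relate the same densities to covering codes. We use these bounds and do not improve them.

## 2 A Formalization of the Price

### 2.1 Two Types of System

An *instance* consists of a finite ground set $E$ of any size $q$, a distribution $D$ over items $x\in\binom En$, and labels $y=Y(x)\in\{\pm1\}$. The user wants to accept exactly the positive items. Throughout, $1\le r\le k<n$. For a family $A$ of $r$-sets and a set $x$, write
$$d_A(x)=\Big|A\cap\binom xr\Big|\Big/\binom{|x|}r .$$

**The strategic system.** The user commits to a family $B\subseteq\binom Ek$ of representations that she will accept. The system shows a member of $B$ whenever it truthfully can, so $x$ is accepted if and only if it contains a member of $B$. Let $\mathrm{str}(B)$ be the probability of a wrong decision, and let $\mathrm{str}_k=\min_B\mathrm{str}(B)$.

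This is the approximation error of the class $H_k$ of Nair et al. Their range $[k_1,k_2]$ is covered by taking $k=k_2$: any choice function has the same effect as the family of $k$-sets that contain one of its accepted representations. For the same reason, $\mathrm{str}_k$ is nonincreasing in $k$.

**The neutral system.** This system shows a uniformly random $r$-subset of $x$. A user who accepts the family $A\subseteq\binom Er$ then accepts $x$ with probability $d_A(x)$. Her error is
$$\mathrm{rnd}(A)=\mathbb E_D\big[\mathbf 1\{y=1\}(1-d_A(x))+\mathbf 1\{y=-1\}\,d_A(x)\big],$$
and we let $\mathrm{rnd}_r=\min_A\mathrm{rnd}(A)$.

### 2.2 Comparing the Systems

**Definition 2.1.** For $0<\varepsilon\le1/2$, let $\Psi_{n,r,k}(\varepsilon)$ be the supremum of $\mathrm{str}_k$ over instances with $\mathrm{rnd}_r\le\varepsilon$. The *price of strategic representation* is
$$\rho(n,r,k)=\sup_\varepsilon\,\Psi_{n,r,k}(\varepsilon)/\varepsilon .$$

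Thus $\rho$ is the least constant for which $\mathrm{str}_k\le\rho\cdot\mathrm{rnd}_r$ on every instance. There is no such bound in the other direction. If two equally likely items have opposite labels and share all but one attribute, then $\mathrm{str}_k=0$ while $\mathrm{rnd}_r=(1-r/n)/2$.

Our users will draw $B$ at random. The draw is made once, and the system sees the outcome before it responds. We write $\mathrm{acc}(x)$ for the probability over this draw that $x$ is accepted. Taking expectations over $D$ gives the following.

**Observation 2.2.** Suppose that every item satisfies
$$\mathrm{acc}(x)\le C\,d_A(x)\qquad\text{and}\qquad 1-\mathrm{acc}(x)\le\delta+C\,(1-d_A(x)).\tag{1}$$
Then $\mathrm{str}_k\le\mathbb E\,\mathrm{str}(B)\le C\cdot\mathrm{rnd}(A)+\delta$.

## 3 Warm-up: Displays of Equal Size

Let $r=k$. A user who keeps her neutral rule $A$ gives a strategic system $\binom nk$ chances to find a flattering representation, and her error can grow by this factor. She does better by declaring most representations inadmissible, whatever their content.

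A *$(\lambda,\delta)$-filter* is a random family $T\subseteq\binom Ek$ whose law is invariant under permutations of $E$, such that every item contains at most $\lambda$ members of $T$ in expectation, and contains none with probability at most $\delta$.

**Lemma 3.1.** Let $T$ be a $(\lambda,\delta)$-filter and fix $G\subseteq\binom Ek$. The rule $G\cap T$ satisfies $\mathrm{acc}(x)\le\lambda d_G(x)$ and $1-\mathrm{acc}(x)\le\delta+1-d_G(x)$.

A *Turán system* is a family of $k$-sets that has a member inside every $n$-set. Let $t_q(n,k)$ be the least fraction of the $k$-subsets of a $q$-element set that forms such a system. By averaging, $t_q(n,k)$ is nondecreasing in $q$. Denote its limit by $t(n,k)$, and put
$$\mu(n,k)=\binom nk\,t(n,k).$$
We use three filters.

- **The Turán filter** is a smallest Turán system on $E$, randomly relabeled. It is a $(\mu(n,k),0)$-filter.
- **The bucket filter** assigns attributes independently and uniformly to $\lfloor n/k\rfloor$ buckets, and admits the $k$-sets that lie within one bucket. Every outcome is a Turán system, and we may take $\lambda=\binom nk\lfloor n/k\rfloor^{1-k}\le(2e)^kn/k$. In particular, $\mu(n,k)\le(2e)^kn/k$.
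- **The Bernoulli filter** admits each $k$-set independently with probability $1-e^{-\lambda/\binom nk}$. It is a $(\lambda,e^{-\lambda})$-filter.

The Turán filter ignores both the distribution and the labels. Our first theorem shows that no rule has a better worst-case guarantee.

**Theorem 3.2.** For all $1\le k<n$,
$$\rho(n,k,k)=\mu(n,k).$$
More generally, let $k\le n_0\le n$, and allow items of all sizes from $n_0$ to $n$. Then the least $C$ for which $\mathrm{str}_k\le C\cdot\mathrm{rnd}_k$ always holds is $\binom nk t(n_0,k)$.

Proofs are in Appx. A. Known results on Turán systems now give the following prices.

| Display | Price $\rho(n,k,k)$ | Source for $t(n,k)$ |
|---|---|---|
| $k=1$ | $n$ | immediate |
| $k=2$ | $n/2$ | Turán (1941) |
| $k=3,\ n=4$ | $16/9$ if and only if $t(4,3)=4/9$ | Turán's conjecture |
| $k=n-1$ | at most $4n/(n+1)$ | Gao et al. (2026) |
| $n-k$ fixed | bounded as $n\to\infty$ | Pikhurko (2025) |
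| any $k$ | at least $n/k$ | de Caen (1983) |

The general statement shows why item size matters. If items can be as small as the display, the price is the full $\binom nk$. If their sizes are disclosed ("showing 5 of 1,000 reviews"), the user can treat each size separately. From here on, all items have size $n$.

## 4 Users Who Are Shown More

### 4.1 The Exchange Rate

We now let the strategic system show $k$ attributes while the neutral system shows $r$. Write $L=k/r$, which need not be an integer.

**Theorem 4.1.** There are functions $c(L)\ge1/10$ and $C(L)\le7$, both tending to $1$ as $L\to\infty$, such that for all $1\le r\le k<n$ and $0<\varepsilon\le1/e$,
$$c(L)\min\Big\{\frac nk,\ \ln\frac1\varepsilon\Big\}^{1/L}\ \le\ \frac{\Psi_{n,r,k}(\varepsilon)}{\varepsilon}\ \le\ C(L)\min\Big\{\mu(n,k),\ \ln\frac1\varepsilon\Big\}^{1/L}.$$
Moreover, $c(L)\,(n/k)^{1/L}\le\rho(n,r,k)\le C(L)\,\mu(n,k)^{1/L}$.

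Taking the $L$-th root suppresses our uncertainty about $\mu(n,k)$, and leaves explicit answers.

**Corollary 4.2.**

(a) For fixed $r$, uniformly in $n$, $k$ and $\varepsilon\le1/e$,
$$\Psi_{n,r,k}(\varepsilon)=\Theta\big(\varepsilon\min\{n,\ln(1/\varepsilon)\}^{r/k}\big)\qquad\text{and}\qquad\rho(n,r,k)=\Theta(n^{r/k}).$$

(b) Fix $\beta>1$, and let $n\to\infty$ with $r=n^{o(1)}$. The least $k$ for which $\rho(n,r,k)\le\beta$ is $(1+o(1))\,r\log_\beta n$.

Proofs are in Appx. B. For example, relative to a single random attribute, one strategic attribute has price $n$, two have price $\Theta(\sqrt n)$, and $\log_2n$ have price $2+o(1)$.

The lower bound uses negative items that contain a large part of a positive item. A rule that accepts almost every positive item must also accept many of these. The upper bound follows from a conversion that works for any neutral rule.

**Proposition 4.3.** There is a function $C_0(L)\le4$, tending to $1$ as $L\to\infty$, with the following property. Given any $A\subseteq\binom Er$ and any $(\lambda,\delta)$-filter with $\lambda\ge1$, there is a random rule $B\subseteq\binom Ek$ that satisfies (1) with $C=C_0(L)\lambda^{1/L}$. The rule does not depend on $D$ or $Y$.

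The basic rule accepts an admissible representation if nearly all of its $r$-subsets lie in $A$. Such representations make up roughly a $d_A(x)^L$ fraction, at most, of the $k$-subsets of $x$. The system has about $\lambda$ attempts, so it is likely to succeed only if $d_A(x)$ is of order at least $\lambda^{-1/L}$.

### 4.2 Learning Algorithm

Since the conversion does not use the distribution, the user can train as though the system were neutral.

> **Algorithm 1.** Input: an i.i.d. sample $\{(x_i,y_i)\}_{i=1}^m$, sizes $r\le k$, and a $(\lambda,\delta)$-filter with $\lambda\ge1$.
> 1. For each $i$, draw a uniform $r$-subset $w_i\subseteq x_i$.
> 2. Set $\hat A=\{w:\sum_{i:\,w_i=w}y_i>0\}$.
> 3. Set $\eta=1/(2\lambda^{1/L})$. If $(1-\eta)L\ge1$, set $\theta=1-\eta$. Otherwise, draw $\theta$ uniformly from $[0,1]$.
> 4. Draw $T$ from the filter, and return $\hat B=\{z\in T:d_{\hat A}(z)\ge\theta\}$.

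**Theorem 4.4.** On every instance,
$$\mathbb E\,\mathrm{str}(\hat B)\le4\lambda^{r/k}\Big(\mathrm{rnd}_r+\sqrt{\tbinom qr/m}\Big)+\delta .$$

The proof is in Appx. B.4. With the bucket filter and a hash table, training takes $O(mr+q)$ expected time, and each decision takes $\binom kr$ table lookups. Steps 1 and 2 can be replaced by any learner for randomly missing attributes.

By comparison, the algorithm of Nair et al. takes $O(m\binom nk)$ time, assumes realizability, and has a sample bound governed by $\binom qk$. The benchmarks differ, however: Thm. 4.4 competes with $\mathrm{rnd}_r$, and does not approximate $\mathrm{str}_k$.

## 5 Balance of Power under Weak Evidence

Bounds on error ratios say little when the error is near $1/2$. We therefore return to $r=k$ and consider the user's *advantage*, defined as one minus twice her error.

### 5.1 One Attribute

For $k=1$ and large $n$, we can find the entire worst-case curve. Define
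$$\Phi=a_1g_1+a_0g_0+b\big(1-g_1^{\alpha}g_0^{1-\alpha}\big),\qquad\psi(\varepsilon)=\sup_{a_0,a_1,b,\alpha}\ \inf_{g_0,g_1\in(0,1]}\Phi .$$
The supremum is over $a_0,a_1,b\ge0$ with sum $1$ and $\alpha\in[0,1]$, subject to $a_0+b\alpha\le\varepsilon$.

**Theorem 5.1.** We have $\Psi_{n,k,k}(\varepsilon)\le\psi(\varepsilon)$ for all $k<n$, and $\lim_{n\to\infty}\Psi_{n,1,1}(\varepsilon)=\psi(\varepsilon)$. As $\varepsilon\to0$ and $\gamma\to0$, respectively,
$$\psi(\varepsilon)=(1+o(1))\,\varepsilon\ln\frac1\varepsilon,\qquad1-2\psi\Big(\frac{1-\gamma}2\Big)=\gamma^2-O(\gamma^3).$$

So a strategic system can at worst square a small advantage, and with one attribute this does happen.

### 5.2 Two or More Attributes

A second attribute changes the picture, because it lets the system prove that it had a choice.

Take $k=2$. The user marks a random $1/n$ fraction of the attributes red, and about as many blue. She accepts any two attributes of the same color without reading them, and judges a red–blue pair by her neutral rule. A system that could choose among red–blue pairs can always show a same-color pair instead. Hence content affects the outcome only when the red–blue pair is unique, and then that pair is a uniform sample from the item.

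**Theorem 5.2.** Let $2\le k<n$. There is $\sigma=\sigma(n,k)$ such that for every $A\subseteq\binom Ek$, some random rule satisfies
$$\mathrm{acc}(x)=\sigma\,d_A(x)+\frac{1-\sigma}2\qquad\text{for every item }x.$$
Here $\sigma\ge1/(15\sqrt k)$ always, and $\sigma\ge1/61$ if $k\le\sqrt n$. Consequently, every instance satisfies
$$1-2\,\mathrm{str}_k\ \ge\ \sigma\,(1-2\,\mathrm{rnd}_k).$$

Proofs of both theorems are in Appx. C.

## 6 Discussion

Our results suggest that a requirement to show more can substitute for a requirement to sample fairly. A system that picks its evidence can multiply the user's error by a factor as large as $n$, yet enlarging the display by a factor of order $\log n$ reduces this to a constant. This relies on the user's ability to commit to a rule that disregards much of what she could be shown. Such a rule is more plausible for a software agent acting on her behalf than for the user herself.

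Two gaps remain. When $r$ grows and $k/r$ stays bounded, the bounds of Thm. 4.1 need not match, and we know the exact price only for $k=r$. We also do not know whether $\sigma$ in Thm. 5.2 can be an absolute constant for all $k>\sqrt n$.

## A Missing Proofs from Section 3

**Proof of Lemma 3.1.** By symmetry, each $k$-subset of $x$ lies in $T$ with the same probability, which is at most $\lambda/\binom{|x|}k$. A union bound gives $\mathrm{acc}(x)\le\lambda d_G(x)$.

Now condition on $T\cap\binom xk\ne\emptyset$, and choose $z$ uniformly from this set. The law of $z$ is invariant under permutations of $x$, so it is uniform on $\binom xk$. Thus $z\in G$ with probability $d_G(x)$, and in that case $x$ is accepted. Hence $\mathrm{acc}(x)\ge(1-\delta)d_G(x)\ge d_G(x)-\delta$. ∎

**Proof of Theorem 3.2.** We prove the general statement. Put $C=\binom nk t(n_0,k)$.

*Upper bound.* Let $T$ be a uniformly relabeled smallest family of $k$-sets with a member inside every $n_0$-subset of $E$. Every item contains a member of $T$, and contains at most $\binom nk t_q(n_0,k)\le C$ members in expectation. In particular, $C\ge1$. By Lemma 3.1, the rule $A\cap T$ satisfies (1) with $\delta=0$. Apply Observation 2.2 to an optimal $A$.

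*Lower bound.* Let $E$ be the disjoint union of a pool $P$ of size $N\ge n$ and a set $J$ of size $n-k$. Each $n_0$-subset of $P$ is a positive item of weight $\binom Nk$. For each $z\in\binom Pk$, the set $z\cup J$ is a negative item of weight $1$. Let $D$ be proportional to these weights.

The neutral rule $A=\binom Pk$ accepts every positive item, and accepts each negative item with probability $1/\binom nk$. Its weighted error is $\binom Nk/\binom nk$.

If a strategic rule $B$ rejects a positive item, its weighted error is at least $\binom Nk$. Otherwise, $B$ contains at least $t_N(n_0,k)\binom Nk$ subsets of $P$, and each causes a different negative item to be accepted. In both cases the weighted error is at least $t_N(n_0,k)\binom Nk$. Any valid constant is therefore at least $\binom nk t_N(n_0,k)$. Let $N\to\infty$. ∎

## B Missing Proofs from Section 4

### B.1 Concentration

Fix an item $x$ and a family $A\subseteq\binom Er$. Let $d=d_A(x)$, and let $Z=d_A(z)$ for a uniform $z\in\binom xk$. Then $\mathbb EZ=d$. Write $H_2(\eta)=-\eta\ln\eta-(1-\eta)\ln(1-\eta)$.

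**Lemma B.1.**

(i) For $0<\eta\le1/2$, we have $\Pr[Z\ge1-\eta]\le\big(e^{H_2(\eta)}d^{1-\eta}\big)^L$.

(ii) $\operatorname{Var}Z\le d(1-d)/L$.

*Proof.* Let $U_s$ be uniform on $\binom xs$. For a distribution $\nu$ on $\binom xk$, let $\nu_s$ be the law of a uniform $s$-subset of a sample from $\nu$. We use the inequality
$$\mathrm{KL}(\nu\,\|\,U_k)\ge L\cdot\mathrm{KL}(\nu_r\,\|\,U_r).\tag{2}$$
This is a special case of the entropy contraction of Cryan et al. (2021). We include a proof.

Order a sample from $\nu$ uniformly at random as $X_1,\dots,X_k$. By the chain rule, $\mathrm{KL}(\nu_s\|U_s)=\sum_{i\le s}\Delta_i$, where $\Delta_i=\ln(n-i+1)-H(X_i\mid X_{<i})$. It suffices to show that $\Delta_i$ is nondecreasing.

Given $X_{<i}$, the variables $X_i$ and $X_{i+1}$ have a common law $p$ on $N=n-i+1$ points, and are never equal. Data processing applied to the event $X_i\ne X_{i+1}$ shows that their mutual information is at least $-\ln(1-\sum_vp_v^2)\ge\ln\frac N{N-1}$. Therefore
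$$\Delta_{i+1}-\Delta_i=I(X_i;X_{i+1}\mid X_{<i})-\ln\tfrac N{N-1}\ge0,$$
which proves (2).

For (i), we may assume that the event is nonempty. Let $\nu$ be uniform on it. The left side of (2) equals $-\ln\Pr[Z\ge1-\eta]$, and $\tau:=\nu_r(A)\ge1-\eta$. By data processing,
$$\mathrm{KL}(\nu_r\|U_r)\ge\tau\ln(1/d)-H_2(\tau)\ge(1-\eta)\ln(1/d)-H_2(\eta).$$

For (ii), let $F(z)=d_A(z)-d$ and $\bar F(w)=\mathbb E[F(z)\mid z\supseteq w]$. Apply (2) to $\nu=(1+sF)U_k$, for which $\nu_r=(1+s\bar F)U_r$. Letting $s\to0$ gives $\mathbb E\bar F^2\le\mathbb EF^2/L$. By Cauchy–Schwarz,
$$\mathbb EF^2=\mathbb E_{w\sim U_r}\big[(\mathbf 1\{w\in A\}-d)\bar F(w)\big]\le\sqrt{d(1-d)\,\mathbb EF^2/L}.$$
Rearranging gives (ii). ∎

### B.2 Upper Bounds

**Proof of Proposition 4.3.** Let $T$ be the given filter, and put $u=\lambda^{1/L}\ge1$. For $0<\eta\le1/2$, define
$$B_\eta=\{z\in T:d_A(z)\ge1-\eta\},\qquad\kappa=\big(ue^{H_2(\eta)}\big)^{1/(1-\eta)}.$$
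By Lemma 3.1, Lemma B.1(i) and Markov's inequality, the rule $B_\eta$ satisfies
$$\mathrm{acc}(x)\le(\kappa d)^{(1-\eta)L},\qquad1-\mathrm{acc}(x)\le\delta+\Pr[Z<1-\eta]\le\delta+\frac{1-d}\eta.\tag{3}$$
If $(1-\eta)L\ge1$, the first bound and $\mathrm{acc}(x)\le1$ together imply $\mathrm{acc}(x)\le\kappa d$.

*The bound $C_0\le4$.* Take $\eta=1/(2u)$. Since $s^{1/(s-1)}\le2$ for $s\ge2$,
$$\kappa\le(2u)^{1/(1-\eta)}=2u\,(2u)^{1/(2u-1)}\le4u.$$
If $(1-\eta)L\ge1$, then (3) gives (1) with $C=4u$.

Otherwise, use $\{z\in T:d_A(z)\ge\theta\}$ with $\theta$ uniform on $[0,1]$. Averaging Lemma 3.1 over $\theta$ gives $\mathrm{acc}(x)\le\lambda d$ and $1-\mathrm{acc}(x)\le\delta+1-d$. In this case $\lambda=u^L\le u^{1/(1-\eta)}\le4u$, so (1) again holds with $C=4u$.

*The limit $C_0\to1$.* Fix $\xi\in(0,1/10)$, and let $L$ be sufficiently large in terms of $\xi$ alone. Take $\eta=\min\{\xi,1/u\}$. Then $\eta\ln u\le\eta\ln(1/\eta)\le H_2(\eta)\le H_2(\xi)$, so
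$$\kappa=u\exp\Big(\frac{\eta\ln u+H_2(\eta)}{1-\eta}\Big)\le K:=ue^{3H_2(\xi)}.$$
Note that $K\ge1+3\xi$. If $u\ge1/\xi$, then $\eta=1/u$, and (3) gives (1) with $C=K$.

Suppose instead that $u<1/\xi$, so that $\eta=\xi$. Let $T'$ be an independent Bernoulli filter with parameter $\lambda'=2\ln(1/\xi)$, and let $\theta$ be uniform on $[\xi,1]$. Set $B'=\{z\in T':d_A(z)\ge\theta\}$.

Given $T'$, the rule $B'$ accepts $x$ with probability $\max_z(d_A(z)-\xi)_+/(1-\xi)$. The maximum is over $z\in T'\cap\binom xk$, and is zero if there is no such $z$. We have
$$(d_A(z)-\xi)_+\le d+(d_A(z)-d-\xi)_+\le d+\frac{(d_A(z)-d)^2}{4\xi}.$$
Bound the maximum of the squares by their sum, and apply Lemma B.1(ii). This shows that $B'$ accepts $x$ with probability at most
$$\frac d{1-\xi}\Big(1+\frac{\lambda'}{4\xi L}\Big)\le(1+3\xi)d\le Kd.$$
By Lemma 3.1, $B'$ rejects $x$ with probability at most $\xi^2+(1-d)/(1-\xi)$.

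Now use the rule $B_\xi\cup B'$. We bound its rejection probability in two cases.

- If $1-d\ge\xi/2$, then $B'$ alone rejects with probability at most $(1+4\xi)(1-d)$.
- If $1-d<\xi/2$, Chebyshev's inequality gives $\Pr[Z<1-\xi]\le4(1-d)/(L\xi^2)\le1-d$. So $B_\xi$ alone rejects with probability at most $\delta+1-d$.

For acceptance, put $s=Kd$. Then
$$\mathrm{acc}(x)\le\min\{1,\ s+s^{(1-\xi)L}\}\le\frac s{1-\xi}.$$
The last inequality is clear if $s\ge1-\xi$. Otherwise it holds because $s^{(1-\xi)L-1}\le\xi$ for large $L$.

Thus, for large $L$, (1) holds with $C=u\max\{e^{3H_2(\xi)}/(1-\xi),\,1+4\xi\}$. Since $\xi$ can be arbitrarily small, $C_0(L)\to1$. ∎

**Proof of the upper bounds in Theorem 4.1.** Combine Proposition 4.3 with Observation 2.2. The Turán filter gives $\mathrm{str}_k\le C_0(L)\mu(n,k)^{1/L}\,\mathrm{rnd}_r$ on every instance.

For $\varepsilon\le1/e$, take the Bernoulli filter with $\lambda=\ln(L/\varepsilon)$. Then $\delta=\varepsilon/L$ and $1\le\lambda\le L\ln(1/\varepsilon)$, so
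$$\Psi_{n,r,k}(\varepsilon)\le\big(C_0(L)L^{1/L}+1/L\big)\,\varepsilon\,(\ln(1/\varepsilon))^{1/L}.$$
Set $C(L)=C_0(L)L^{1/L}+1/L$. This is at most $4e^{1/e}+1<7$, and tends to $1$. ∎

### B.3 Lower Bounds

**Lemma B.2.** $\Psi_{n,r,k}(\varepsilon)\ge\varepsilon$ for all $0<\varepsilon\le1/2$.

*Proof.* With probability $2\varepsilon$, let the item be a uniform $n$-subset of a pool $P$ of size $N$. Otherwise, let it be a fixed negative item disjoint from $P$. For any labeling of $\binom Pn$, one of the neutral rules $\emptyset$ and $\binom Pr$ has error at most $\varepsilon$.

Label $\binom Pn$ by fair coins, and fix $\xi>0$. By Hoeffding's inequality and a union bound, the probability that some $B\subseteq\binom Pk$ errs on less than a $1/2-\xi$ fraction of $\binom Pn$ is at most $2^{\binom Nk}\exp(-2\xi^2\binom Nn)$. Since $k<n$, this is below $1$ for large $N$. So some labeling has $\mathrm{str}_k\ge\varepsilon(1-2\xi)$. ∎

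The next lemma rests on the recursion of de Caen (1983), which we derive here for sampling with replacement.

**Lemma B.3.** Let $B\subseteq\binom Pk$, and let $X_1,X_2,\dots$ be i.i.d. uniform on $P$. Let $f_s$ be the probability that $\{X_1,\dots,X_s\}$ contains no member of $B$. For $\Lambda>0$, define $\Lambda'$ by $1/\Lambda'=1/\Lambda+k/n$. If $f_n\le e^{-\Lambda}$, then for $k\le j\le n$,
$$f_j\le\exp\Big(-\Lambda'\binom jk\Big/\binom nk\Big).$$

*Proof.* Call an index set $S$ *free* if $\{X_i:i\in S\}$ contains no member of $B$. Fix $s\ge k$ with $f_s>0$, and let $W$ count the free $s$-subsets of $[s+1]$. If $[s+1]$ is free, then $W=s+1$. Otherwise $W\le k$. Hence
$$W(W-1)\le(k-1)W+(s+1)(s-k+1)\,\mathbf 1\{[s+1]\text{ is free}\}.$$
We have $\mathbb EW=(s+1)f_s$. Two given $s$-subsets are both free with probability at least $f_s^2/f_{s-1}$, by conditioning on their $s-1$ common variables and applying Cauchy–Schwarz. Taking expectations therefore gives
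$$s\,f_s^2/f_{s-1}\le(k-1)f_s+(s-k+1)f_{s+1}.$$
With $p_s=1-f_s/f_{s-1}$ and $c_s=\binom{s-1}{k-1}$, this says that
$$p_{s+1}/c_{s+1}\le p_s/c_s.\tag{4}$$

Put $R=\binom nk/\binom jk$, and suppose for a contradiction that $a:=\ln(1/f_j)<\Lambda'/R$. Since $f_{k-1}=1$ and $\sum_{s=k}^jc_s=\binom jk$, inequality (4) gives
$$a\ge\sum_{s=k}^jp_s\ge\binom jk\frac{p_j}{c_j}.$$
Let $\zeta=aRk/n$, so that $\zeta<\Lambda'k/n<1$. By induction using (4), for $j<s\le n$ we have $p_s\le ac_s/\binom jk\le\zeta$, and hence $f_s>0$. It follows that
$$\ln\frac1{f_n}\le a+\sum_{s=j+1}^n\frac{p_s}{1-\zeta}\le\frac{aR}{1-\zeta}<\frac{\Lambda'}{1-\Lambda'k/n}=\Lambda .$$
This contradicts $f_n\le e^{-\Lambda}$. ∎

**Proof of the lower bounds in Theorem 4.1.** Set
$$M=\min\{n/k,\ \ln(1/\varepsilon)\},\qquad K=\frac M{3L},\qquad\omega=\varepsilon\,(K/2)^{1/L}.$$
We show that $\Psi_{n,r,k}(\varepsilon)\ge(1-e^{-L})\omega$. This proves the bound on $\Psi$ with $c(L)=(1-e^{-L})(6L)^{-1/L}$, which increases from $c(1)>1/10$ to $1$. The bound on $\rho$ follows by taking $\varepsilon$ small. By Lemma B.2, we may assume that $K>2$.

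*Choosing the overlap.* Let $\tau=K^{-1/k}$ and $j=k-1+\lceil\tau(n-k+1)\rceil$. Then $k\le j\le n$, and
$$\binom jk\Big/\binom nk\ge\Big(\frac{j-k+1}{n-k+1}\Big)^k\ge\frac1K.\tag{5}$$
Also $j\le\tau n+v$, where $v=1+(1-\tau)(k-1)$. We claim that $v\le2\tau K$. For $k=1$, we have $v=\tau K=1$. For $k\ge2$, we have $v\le1+\ln K\le2\sqrt K\le2\tau K$.

Since $k/n\le1/(3K)$, it follows that $kv/(\tau n)\le2/3<\ln2$. Therefore
$$\binom jr\Big/\binom nr\le(j/n)^r\le\tau^re^{rv/(\tau n)}\le(2/K)^{1/L}.\tag{6}$$
In particular, $j<n$.

*The instance.* Note that $\omega\le\varepsilon\ln(1/\varepsilon)/6\le\sqrt\varepsilon/6$. Take a pool $P$ of size $N$ and a disjoint set $J$ of size $n-j$. With probability $1-\omega$, the item is a uniform $n$-subset of $P$ and is positive. With probability $\omega$, it is the union of $J$ and a uniform $j$-subset of $P$, and is negative. By (6), the neutral rule $\binom Pr$ has error at most $\varepsilon$.

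For any strategic rule $B$, define $f_s$ as in Lemma B.3 from $B\cap\binom Pk$. Sampling at most $n$ points with and without replacement differs by at most $n^2/N$ in total variation. So
$$\mathrm{str}(B)\ge(1-\omega)f_n+\omega(1-f_j)-n^2/N.$$
If $f_n>\sqrt\varepsilon$, the first term is at least $\omega$. Otherwise, apply Lemma B.3 with $\Lambda=\frac12\ln(1/\varepsilon)$, for which $\Lambda'\ge M/3=LK$. By (5), $f_j\le e^{-L}$, so the second term is at least $(1-e^{-L})\omega$. Let $N\to\infty$. ∎

### B.4 Consequences

**Proof of Corollary 4.2.** Part (a) follows from Theorem 4.1, using $k^{r/k}\le2^r$ and $\mu(n,k)^{r/k}\le(2e)^rn^{r/k}$.

For (b), we use Theorem 2(i) of Liu and Pikhurko (2026), which extends a bound of Sidorenko (1997). It gives $\mu(n,k)\le2(n-k)\ln\binom nk$ whenever $n-k$ exceeds an absolute constant.

Fix $s>0$ and take $k=\lceil sr\ln n\rceil$. Then $k=n^{o(1)}$ and $L=(s+o(1))\ln n$. Moreover, $n/k=n^{1-o(1)}$ and $\mu(n,k)\le2nk\ln n=n^{1+o(1)}$. Theorem 4.1 now gives $\rho(n,r,k)\to e^{1/s}$. Since $\rho$ is nonincreasing in $k$, the claim follows by taking $s$ on either side of $1/\ln\beta$. ∎

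**Proof of Theorem 4.4.** Steps 3 and 4 apply the rule from the first part of the proof of Proposition 4.3. Hence, given $\hat A$, the expected strategic error is at most $4\lambda^{1/L}\mathrm{rnd}(\hat A)+\delta$.

Let $\Delta(w)=\mathbb E[y_1\mathbf 1\{w_1=w\}]$, and let $\hat\Delta(w)$ be the corresponding sample mean. Then $\mathrm{rnd}(A)=\Pr[y=1]-\sum_{w\in A}\Delta(w)$, which is minimized by $A^*=\{w:\Delta(w)>0\}$. If $w$ lies in exactly one of $\hat A$ and $A^*$, then $|\Delta(w)|\le|\hat\Delta(w)-\Delta(w)|$. Thus
$$\mathbb E\,\mathrm{rnd}(\hat A)-\mathrm{rnd}_r\le\sum_w\mathbb E|\hat\Delta(w)-\Delta(w)|\le\sum_w\sqrt{\Pr[w_1=w]/m}\le\sqrt{\tbinom qr/m}.\qquad∎$$

## C Missing Proofs from Section 5

**Proof of Theorem 5.1.** *Upper bound.* Suppose that $\mathrm{rnd}(A)\le\varepsilon$, and write $d=d_A(x)$. Set
$$a_1=\mathbb E[\mathbf 1\{y=1\}\,d],\quad a_0=\mathbb E[\mathbf 1\{y=1\}(1-d)],\quad b=\Pr[y=-1],\quad\alpha=\mathbb E[d\mid y=-1],$$
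with $\alpha=0$ if $b=0$. Then $a_0+b\alpha=\mathrm{rnd}(A)\le\varepsilon$.

Given $g_0,g_1\in(0,1]$, include each $k$-set in $B$ independently. Use probability $1-g_1^{1/\binom nk}$ for members of $A$, and $1-g_0^{1/\binom nk}$ for the other sets. Then $x$ is rejected with probability exactly $g_1^dg_0^{1-d}$.

On positive items, this is at most $dg_1+(1-d)g_0$ by the AM–GM inequality. On negative items, its mean is at least $g_1^\alpha g_0^{1-\alpha}$ by Jensen's inequality. So $\mathbb E\,\mathrm{str}(B)\le\Phi$, and hence $\mathrm{str}_k\le\psi(\varepsilon)$.

*Lower bound for $k=1$.* Fix feasible $a_0,a_1,b,\alpha$. If $\alpha=0$, then $\inf\Phi\le a_0\le\varepsilon$. If $\alpha=1$, then $\inf\Phi\le b\le\varepsilon$. Lemma B.2 covers both cases.

Let $0<\alpha<1$ and $j=\lfloor\alpha n\rfloor$, with $n$ large enough that $j\ge1$. Take disjoint pools $P_0,P_1$ of size $N$. With probability $a_i$, the item is a uniform $n$-subset of $P_i$ and is positive. With probability $b$, it is the union of a uniform $j$-subset of $P_1$ and an independent uniform $(n-j)$-subset of $P_0$, and is negative. The neutral rule that accepts the attributes in $P_1$ has error $a_0+bj/n\le\varepsilon$.

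Suppose a strategic rule accepts a fraction $p_i$ of $P_i$, and put $g_i=(1-p_i)^n$. Up to an additive $n^2/N$, its error is
$$a_1g_1+a_0g_0+b\big(1-g_1^{j/n}g_0^{1-j/n}\big).$$
As $n\to\infty$, this converges to $\Phi$ uniformly over $(g_0,g_1)\in[0,1]^2$. Letting first $N\to\infty$ and then $n\to\infty$ gives $\liminf_n\Psi_{n,1,1}(\varepsilon)\ge\inf\Phi$, as required.

*Small error.* For $\varepsilon\le1/e$, the choice $g_0=1$, $g_1=\varepsilon$ gives
$$\Phi\le\varepsilon+a_0+b\alpha\ln(1/\varepsilon)\le\varepsilon(1+\ln(1/\varepsilon)).$$
Conversely, take $a_1=b=1/2$, $a_0=0$ and $\alpha=2\varepsilon$, and let $g^*=2\varepsilon\ln(1/\varepsilon)$. If $g_1\ge g^*$, then $\Phi\ge\varepsilon\ln(1/\varepsilon)$. Otherwise, $\Phi\ge\frac12(1-(g^*)^{2\varepsilon})=(1-o(1))\,\varepsilon\ln(1/\varepsilon)$.

*Small advantage.* Let $\varepsilon=(1-\gamma)/2$ with $0\le\gamma\le0.4$. Choose $g_0=(1+\gamma)^2/2$ and $g_1=(1-\gamma)^2/2$. Uniformly in $\alpha$,
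$$g_1^\alpha g_0^{1-\alpha}=\frac{1-\gamma^2}2\exp\Big((1-2\alpha)\ln\frac{1+\gamma}{1-\gamma}\Big)\ge\frac{1-\gamma^2}2+\gamma(1-2\alpha)-O(\gamma^3).$$
Therefore
$$\Phi\le\frac{1+\gamma^2}2-\gamma\big(1-2(a_0+b\alpha)\big)+O(\gamma^3)\le\frac{1-\gamma^2}2+O(\gamma^3).$$
Conversely, take $a_1=(1-\varepsilon)^2$, $a_0=\varepsilon^2$, $b=2\varepsilon(1-\varepsilon)$ and $\alpha=1/2$. These values are feasible, and for all $g_0,g_1$,
$$\Phi=b+\big((1-\varepsilon)\sqrt{g_1}-\varepsilon\sqrt{g_0}\big)^2\ge b=\frac{1-\gamma^2}2.\qquad∎$$

**Proof of Theorem 5.2.** It suffices to find a rule with $\mathrm{acc}(x)=p+\sigma_0d_A(x)$, where $p$ and $\sigma_0$ depend only on $n$ and $k$. To see this, put $\bar p=p+\sigma_0/2$. If $\bar p\ge1/2$, use the rule with probability $1/(2\bar p)$, and otherwise reject everything. If $\bar p<1/2$, use it with probability $1/(2(1-\bar p))$, and otherwise accept everything. This gives the stated form with $\sigma\ge\sigma_0/2$. The expected error is then $\sigma\,\mathrm{rnd}(A)+(1-\sigma)/2$, which gives the bound on the advantage.

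*Any $k\ge2$.* Color each attribute red independently with probability $(k-1)/n$. Then color each remaining attribute blue independently with probability $1/(n-k+1)$. Let $B$ consist of:

- all $k$-sets that are entirely red or contain at least two blue attributes;
- all members of $A$ with exactly $k-1$ red attributes and one blue attribute.

An item with at least $k$ red attributes or at least two blue attributes is accepted. An item with exactly $k-1$ red attributes and one blue attribute is accepted if and only if these form a member of $A$. Conditional on this event, they form a uniform $k$-subset of the item. All other items are rejected. The rule therefore has the required form, with
$$\sigma_0=\Pr\big[\mathrm{Bin}(n,\tfrac{k-1}n)=k-1\big]\cdot\Pr\big[\mathrm{Bin}(n-k+1,\tfrac1{n-k+1})=1\big].$$
The sequence $\pi_s=s^se^{-s}/s!$ is decreasing, and satisfies $\pi_s\ge1/(e\sqrt s)$ for $s\ge1$. For $1\le s<N$, we have $\Pr[\mathrm{Bin}(N,s/N)=s]=\pi_s\pi_{N-s}/\pi_N\ge\pi_s$. Hence $\sigma_0\ge1/(e^2\sqrt k)$, and $\sigma\ge1/(15\sqrt k)$.

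*The case $k\le\sqrt n$.* Write $k=s_1+\dots+s_\ell$ with $\ell\le3$ and $1\le s_i\le k/2$, using two parts of size $\lfloor k/2\rfloor$ and, for odd $k$, one part of size $1$. Let $N_i=\binom n{s_i}$. Independently for each $i$, let $T_i$ contain each $s_i$-subset of $E$ independently with probability $1/(N_i+1)$. Let $B$ consist of:

- all $k$-sets that contain two distinct members of the same $T_i$;
- all members of $A$ that are a disjoint union of one member from each $T_i$.

If $x$ contains two members of some $T_i$, it is accepted, because $2s_i\le k$. Otherwise, it is accepted if and only if it contains exactly one member of each $T_i$, these members are disjoint, and their union lies in $A$.

The item contains exactly one member of $T_i$ with probability $(1+1/N_i)^{-N_i}\ge1/e$. Given this for every $i$, the members are independent uniform subsets of $x$ of the respective sizes. They are pairwise disjoint with probability at least
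$$1-\sum_{i<i'}\frac{s_is_{i'}}n\ge1-\frac{k^2}{3n}\ge\frac23 .$$
Given disjointness, their union is uniform on $\binom xk$. So the rule has the required form with $\sigma_0\ge\frac23e^{-3}$, and $\sigma\ge1/(3e^3)>1/61$. ∎
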